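# MINIMAX ESTIMATION OF MANY JUMP LOCATIONS WHEN THE LEVELS ARE RANDOM AND KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with $p$ jumps is observed in Gaussian noise. Its levels are drawn independently from a bounded symmetric law and are known. Its jump locations are unknown parameters, restricted only by upper and lower bounds on their local density. Let $\rho$ be the signal-to-noise ratio of one average segment. For small $\rho$, the minimax error in locating a central jump is $\exp\{\Theta(1/(\rho\log(1/\rho)))\}$ average spacings, until it reaches the order of the whole interval. The threshold for consistent estimation therefore has order $\rho\asymp1/(\log p\,\log\log p)$. The upper bound allows an unknown, slowly varying continuous part. The lower bound uses pairs of nearly coincident jumps. The same arguments give the order of the minimax threshold for detecting an oriented path in the planar lattice, closing the gap between the bounds of Arias-Castro, Candès, Helgason and Zeitouni.

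## 1. Introduction

Qiu, Asano and Li [1] studied the jump regression function

$$f(t)=g(t)+\sum_{k=1}^p d_kI_{[s_k,s_{k+1})}(t),\qquad 0=s_0<s_1<\dots<s_{p+1}=1,\tag{1}$$

with $g$ continuous. They distinguish eight types, according as the number, the locations and the magnitudes of the jumps are known. In type (III), the number $p$ and the levels $d_k$ are known and the locations are not. They handle it with their estimate for type (IV), where the levels are unknown too. We ask what can be done in type (III) when the jumps are many and each is too small to be seen by itself.

We observe $y_j=f(j/n)+\varepsilon_j$, $1\le j\le n$, with independent $N(0,\sigma^2)$ errors and $n\ge2p$. The assumptions are as follows.

(i) $d_k=\delta a_k$, where the $a_k$ are i.i.d. and independent of the errors. Their law is fixed, bounded and symmetric, with variance one and no atom at zero. The statistician knows this law, $\delta$, $\sigma$ and all the $d_k$.

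(ii) The locations are nonrandom and belong to the set $\mathcal S$ defined, for a fixed known integer $\Lambda\ge2$, by
$$s_{k+1}-s_k\le\Lambda/p\quad(0\le k\le p),\qquad s_{k+\Lambda}-s_k\ge1/p\quad(1\le k\le p-\Lambda).$$

Thus the levels act as a random design, and the worst case is taken over the locations. Put

$$\rho=\frac{n\delta^2}{p\sigma^2},\qquad\psi(\rho)=\frac1{\rho\log(1/\rho)}.$$

The letters $c,C$ denote positive constants depending only on $\Lambda$ and the law of $a_1$. For $g=0$, small $\rho$, large $p$ and $p/4\le k\le3p/4$, our results give

$$c\min\Big\{1,\frac{e^{c\psi(\rho)}}p\Big\}\le\inf_{\hat s_k}\sup_{s\in\mathcal S}E|\hat s_k-s_k|\le\min\Big\{1,\frac{e^{C\psi(\rho)}}p\Big\}.\tag{2}$$

When the levels are arbitrary and unknown, recovery of all the jumps requires a signal-to-noise ratio per segment which grows logarithmically; see Wang, Yu and Rinaldo [2] and Verzelen et al. [3]. Under (i) and (ii), all locations can be estimated consistently while this ratio tends to zero, down to the order $1/(\log p\log\log p)$ and no further.

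Alignment of known levels with a noisy signal occurs in nanopore sequencing, where the durations are given a probability model [4]. The related problem of tracking a random walk in noise is studied in [5, 6]. Those works average over the unknown path. The closest minimax result is that of Arias-Castro, Candès, Helgason and Zeitouni [7]. They test for an oriented path of length $m$ in the planar lattice, starting at the origin, along which standard normal variables have mean $\mu$. They show that detection is possible if $\mu^2\log m\to\infty$, and impossible if $\mu^2(\log m)^2\log\log m\to0$. We know of no published result closing this gap. We show that the threshold has order $\mu^2\asymp1/(\log m\log\log m)$, so neither bound is sharp.

Several ideas are borrowed. An interval of nearly maximal slope is a standard means of finding a nearly affine part of a Lipschitz function [8]; compare also Hoffman's limit on unpredictability [9]. Weights inversely proportional to the width of a cone appear in [7], and polynomials summed over self-avoiding paths appear in community detection [10]. The reduction of a lower bound to intersections of two random paths is also in [7], where the unpredictable paths of [11, 12] are used. We need a different random path and a different estimate of its intersections.

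Section 2 constructs the estimate. Section 3 proves the lower bound. Section 4 gives the consistency threshold and the lattice result.

## 2. The (III) Jump Regression Functions and a Chain Estimate

Suppose $0<\rho\le1/2$. We first reduce the data to signs. For $i=0,1,\dots$, let the *bin* $B_i\subset[0,1]$ be the half-open interval of length $1/p$ starting at $(i+1)(2\Lambda+2)/p$. Call $[s_k,s_{k+1})$ segment $k$.

By (ii), no segment meets two bins, and a bin meets at most $\Lambda+1$ segments. Let $\pi(i)$ be a segment containing the largest number of design points of $B_i$. With $q=\Lambda(2\Lambda+3)$,

$$2\le\pi(i+1)-\pi(i)\le q.\tag{3}$$

Let $b_k=\operatorname{sign}d_k$, extended by independent random signs outside $1\le k\le p$. Let $z_i$ be the sign of the average of $y_j-g(j/n)$ over $B_i$. The use of $g$ will be removed later.

Each of the sequences $(z_i)$ and $(b_k)$, taken alone, consists of independent uniform signs. Group $z_i$ with the $b_k$ of the segments meeting $B_i$, and let every other $b_k$ form its own group. The groups are independent, and every value of a group has probability at least $c$.

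In units of the noise of the bin average, $a_{\pi(i)}$ has a coefficient at least $c\sqrt\rho$, and the whole signal is bounded by $C$. Since $z_i$ is nondecreasing in each level,

$$Ez_ib_k\ge0,\qquad Ez_ib_{\pi(i)}\ge\mu:=c\sqrt\rho.\tag{4}$$

For $i_1<\dots<i_r$ and $k_1<\dots<k_r$ we also have

$$E\prod_{j=1}^r z_{i_j}b_{k_j}=\prod_{j=1}^rEz_{i_j}b_{k_j}.\tag{5}$$

Indeed, both sides vanish unless each of the $r$ bins meets one of the $r$ segments. In that case $B_{i_j}$ meets segment $k_j$, and independence applies.

The first lemma finds an interval on which $\pi$ is nearly straight at many scales.

**LEMMA 1.** *Let $L\ge4$, and let $\pi$ have increments in $[1,q]$ on $\{0,\dots,2^L\}$. There are a dyadic interval $I$ of length $h\ge2^{L/2}$ and $v\in L^{-1}\mathbb Z\cap[1,q]$ such that, for all integers $L\le t\le h/L$,*

$$\frac1h\sum_{i:\ i,\,i+t\in I}|\pi(i+t)-\pi(i)-vt|\le C\omega(t),\qquad\omega(t)=\frac{t\log(h/t)}L.$$

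PROOF. Let $M_j$ be the largest chord slope of $\pi$ over dyadic intervals of length $2^{L-j}$. Choose $j$ maximizing $M_j-2qj/L$. Comparison with $j=0$ gives $j\le L/2$. Let $I$ attain $M_j$.

The slopes over the dyadic subintervals of $I$ of length $h'=h2^{-l}$ have average $M_j$, and none exceeds $M_j+2ql/L$. Their mean absolute deviation from $M_j$ is therefore at most $4ql/L$.

Take $t/(2L)<h'\le t/L$. Split $[i,i+t]$ into such subintervals and two remainders shorter than $h'$. Each subinterval is used for at most $t$ values of $i$. So the required average, with $M_j$ in place of $v$, is at most $(4ql+2q)t/L$. Here $l\le C\log(h/t)$. Rounding $M_j$ to the grid adds at most $t/L$. ∎

Call the bins with $w2^L\le i<(w+1)2^L$ *window* $w$, provided that bin $(w+1)2^L$ exists. Put $\gamma^*(w)=\lfloor\pi(w2^L)/2^L\rfloor$. The next lemma tests a proposed value $\gamma$ of $\gamma^*(w)$.

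**LEMMA 2.** *There is $C_0\ge1$ with the following property. Given $\eta>0$, let $L\ge L_0(\eta)$ be a power of two with $\mu^2L\log L\ge C_0$. There is a test $\varphi(w,\gamma)\in\{0,1\}$, based on the $z_i$ of window $w$ and the $b_k$ with $\gamma2^L\le k<(\gamma+q+2)2^L$, such that*

*(a) $P(\varphi=0)\le\eta$ if $\gamma=\gamma^*(w)$;*

*(b) $P(\varphi=1)\le\eta$ if these two families of signs are independent.*

PROOF. Put $r=1+\log_2L$. We use the following form of hypercontractivity [13, Chapter 10]. Suppose that independent finite random variables have all atoms of probability at least $\lambda$, and that $U$ is a sum of functions each involving at most $d$ of them. Then $EU^4\le(9/\lambda)^d(EU^2)^2$.

Hence there is a power of two $H$, with $L\le H\le L^C$, such that

$$EU^4\le H^2(EU^2)^2\tag{6}$$

for every polynomial $U$ of degree at most $2r$ in the signs. This holds under the true law, and also under the law $P_0$ which makes all the signs independent. Put $N=H^4$.

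*The chain statistic.* The following construction is made for every candidate pair $(I,v)$ of the form allowed in Lemma 1. Put $m=h/(L^2N)$, which is a power of two for large $L$. Cut $I$ into *time blocks* of length $m$, and cut the $k$-axis into *level blocks* at the multiples of $m$. A *box* is the product of a time block and a level block.

For integers $L\le t\le m/L$ and $x\ge1$, define

$$W(t,x)=\frac1{\omega(t)}\exp\Big\{-\frac{|x-vt|}{\omega(t)}\Big\},\qquad S=\sum_{t=L}^{m/L}\frac1{\omega(t)},$$

and put $W=0$ elsewhere. Since $\omega\ge1$, we have $\sum_{t,x}W(t,x)^2\le2S$. Comparison with an integral gives

$$S\ge cL\{\log\log(h/L)-\log\log(L^3N)\}\ge cL\log L.\tag{7}$$

For each box, let

$$T=\frac1{m(2S)^{(r-1)/2}}\sum\ \prod_{j=1}^{r-1}W(i_{j+1}-i_j,k_{j+1}-k_j)\prod_{j=1}^rz_{i_j}b_{k_j}.$$

The sum is over chains $(i_1,k_1),\dots,(i_r,k_r)$ in the box which increase strictly in both coordinates. Different chains give different monomials, so $E_0T^2\le1$. By (4) and (5), every term has nonnegative expectation under the true law.

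*Its mean on the path.* Take the pair $(I,v)$ given by Lemma 1, and let $\nu(t)=1/(S\omega(t))$. Define

$$e(i,t)=\frac{|\pi(i+t)-\pi(i)-vt|}{\omega(t)},\qquad\bar e(i)=\sum_{t:\ i+t\in I}\nu(t)e(i,t).$$

By Lemma 1 and Markov's inequality, the average of $\bar e$ is at most $C$ on at least nine tenths of the time blocks. Call these blocks good.

In a good block, consider the starting points $i$ for which the graph of $\pi$ over $[i,i+rm/L]$ stays in one box. At most $(q+2)rm/L\le m/2$ points fail this condition. Choose $i_1$ uniformly among the others, and put $i_{j+1}=i_j+t_j$ with independent $t_j$ of law $\nu$.

Each $i_j$ lies in the block, has point probabilities at most $2/m$, and is independent of $t_j$. Thus $Ee(i_j,t_j)\le C$, and Jensen's inequality gives

$$E\exp\Big\{-\sum_{j<r}e(i_j,t_j)\Big\}\ge e^{-C(r-1)}.$$

Keep only the chains with $k_j=\pi(i_j)$. Summing over the at most $q+2$ boxes which the graph meets in this time block, we obtain

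$$\sum ET\ge\frac\mu2\Big(e^{-C}\mu\sqrt{S/2}\Big)^{r-1}\ge\frac{4^{r-1}}{2L}=\frac L2.$$

Here we used (7), a large $C_0$, and $\mu\ge1/L$. So in every good time block we can select a box with $ET\ge\sqrt L$.

*Combining the boxes.* We have no useful bound for the variance of $T$ on the path. We therefore use

$$F=(T+H)^2-H^2,$$

which is bounded below. Let $F_1(z)$ and $F_2(b)$ be its conditional means under $P_0$ given $z$ and given $b$. They equal the conditional means of $T^2$, so they are nonnegative, with mean at most one. Put

$$\tilde F=F-F_1-F_2+E_0F.$$

Under $P_0$, this has conditional mean zero given either family of signs. By (6), $E_0\tilde F^2\le9H^2$.

Cut $I$ into $L^2$ intervals of length $Nm$. A *cell* is the product of one of them and a range $[lNm,(l+q+2)Nm)$ of levels, with $l$ an integer. A cell *fires* if the sum of $\tilde F$ over its boxes is at least $L^{1/4}HN$. Under $P_0$ the summands are orthogonal, so a cell fires with probability at most $CL^{-1/2}$.

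Now take a cell which contains the graph of $\pi$ over its time range, and at least half of whose time blocks are good. We claim that it fires with probability at least $1-CL^{-1/2}$.

Say that a time block $\beta$ and a level block $\alpha$ are *linked* if a segment of $\alpha$ meets a bin of $\beta$. Each block is linked to at most $C$ others.

For an unlinked box, $\tilde F$ has its null law. Take two distinct unlinked boxes $(\beta,\alpha)$ and $(\beta',\alpha')$. Their values of $\tilde F$ are orthogonal unless $\alpha$ is linked to $\beta'$ and $\alpha'$ to $\beta$. In every other case, one block occurs in just one factor and is independent of all the remaining blocks, so it can be integrated out. The sum over unlinked boxes therefore has mean zero and variance at most $CH^2N^2$.

There are at most $CN$ linked boxes, and each is independent of all but $C$ of the others. Put $m_*=\sqrt L$ for a selected box and $m_*=0$ for any other linked box. Since $ET\ge m_*$,

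$$V:=(T+H)^2\frac{(H+m_*)^2}{E(T+H)^2}\le(T+H)^2.$$

We have $EV=(H+m_*)^2$, and $EV^2\le16H^6$ by (6). Thus $\sum(V-H^2)$ has mean at least $\sqrt L\,HN$ and variance at most $CNH^6=CH^2N^2$. Finally, $\tilde F\ge V-H^2-F_1-F_2$, and $E\sum(F_1+F_2)\le CN$. The inequalities of Chebyshev and Markov prove the claim.

*The test.* A *route* chooses one cell for each of the $L^2$ time ranges. Its cells must lie within the permitted levels, and $l$ must advance by between $1$ and $q$ at each step. Set $\varphi=1$ if at least half of the cells fire for some $I$, some $v$ and some route.

In case (a), use the pair from Lemma 1 and the route which follows $\pi$. The claim applies to at least four fifths of its cells. Markov's inequality gives $P(\varphi=0)\le CL^{-1/2}$.

In case (b), cells whose positions on a route agree modulo $q+2$ are mutually independent. A union bound gives

$$P(\varphi=1)\le CL4^L\,q^{L^2}\,2^{L^2}(CL^{-1/2})^{L^2/(2q+4)}.$$

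Both bounds tend to zero as $L\to\infty$. ∎

We next remove $g$. Suppose that, for some $K\ge2^{3L/2}$,

$$|g(t)-g(t')|\le\delta/K\quad\text{whenever }|t-t'|\le1/p.\tag{8}$$

Let $\hat g_w$ be the average of the observations lying between the bins of window $w$. Compute the signs in that window with $\hat g_w$ in place of $g$, and call the resulting test $\hat\varphi(w,\gamma)$.

Given the levels and the errors outside the bins, this replacement shifts the standardized Gaussian bin averages by a fixed vector. Its squared length $R$ satisfies

$$ER\le C2^L\frac n{p\sigma^2}\Big(\frac{\delta^24^L}{K^2}+\frac{\delta^2}{2^L}+\frac{\sigma^2p}{n2^L}\Big)\le C.$$

The likelihood ratio of the shift has second moment $e^R$. By the Cauchy–Schwarz inequality, each error probability of $\hat\varphi$ is at most

$$\eta'=C/M+e^{M/2}\sqrt\eta\qquad\text{for any }M>0.$$

Choosing $M$ and then $\eta$, we can make $\eta'$ as small a constant as we wish. Case (b) of Lemma 2 applies whenever $|\gamma-\gamma^*(w)|>D:=q+3$.

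Now let $\hat\gamma$ maximize $\sum_w\hat\varphi(w,\gamma(w))$ among sequences with $\gamma(0)=0$ and increments in $\{1,\dots,q+1\}$. Let $\hat s_k$ be the left end of the last window with $\hat\gamma(w)2^L\le k$. We call $\hat s_k$ the *chain estimate*.

By (3), the increments of $\gamma^*$ lie in $\{2,\dots,q\}$, and $\gamma^*(0)=0$. Write $\Delta=\hat\gamma-\gamma^*$ and fix a window $w_0$. If $|\Delta(w_0)|\ge x>D$, let $J$ be the maximal interval containing $w_0$ on which $|\Delta|>D$. Its length $\ell$ is at least $(x-D)/q$.

Suppose $\ell\ge4D$. On $J$, replace $\Delta$ by a sequence with steps in $\{-1,0,1\}$ which joins the values outside $J$ and vanishes at all but $2D$ points. This gives an admissible competitor. Hence

$$\sum_{w\in J}\hat\varphi(w,\hat\gamma(w))+\sum_{w\in J}\{1-\hat\varphi(w,\gamma^*(w))\}\ge\ell-2D\ge\ell/2.$$

So at least $\ell/4$ tests err along one of the two sequences.

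There are at most $C^\ell$ choices of $J$ and of $\hat\gamma$ on $J$. Fix one. Both sequences increase strictly, so each test shares levels or errors with at most $C$ other tests. Among any $\ell/4$ of the tests, at least $c\ell$ are therefore mutually independent.

The total probability for length $\ell$ is thus at most $C^\ell(\eta')^{c\ell}$, which is at most $e^{-\ell}$ when $\eta'$ is small. Summing over $\ell$,

$$P(|\Delta(w_0)|\ge x)\le Ce^{-cx}.\tag{9}$$

Take $w_0$ to be the window nearest to $s_k$. Then $|\gamma^*(w_0)-k2^{-L}|\le C$. Since $\hat\gamma$ increases strictly,

$$|\hat s_k-s_k|\le C(1+|\Delta(w_0)|)2^L/p.\tag{10}$$

Finally, choose $L$ as the least power of two, above a sufficiently large constant, for which $\mu^2L\log L\ge C_0$. Then $L\le C\psi(\rho)$. The factor $K/2^L\ge2^{L/2}$ absorbs the constants in (9) and (10). If no window fits in $[0,1]$, then $K\ge p$ and the bound below is trivial. We have proved:

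**THEOREM 1.** *Assume (i), (ii), $n\ge2p$ and $0<\rho\le1/2$. There is a constant $C$ such that, with $K=e^{C\psi(\rho)}$, the chain estimate satisfies*

$$P\big(|\hat s_k-s_k|>tK/p\big)\le e^{-t},\qquad t\ge1,\quad1\le k\le p,$$

*for every $s\in\mathcal S$ and every $g$ satisfying (8).*

REMARK 1. The estimate can be computed in time polynomial in $n$. Dynamic programming evaluates the sums over chains in $T$, the sums over pairs of chains in $F_1$ and $F_2$, and the two maximizations over sequences.

REMARK 2. The probability is taken over both levels and errors, with $s$ fixed. The theorem does not cover locations chosen after the levels have been seen.

## 3. A Lower Bound for the (III) Jump Regression Functions

We need a random Lipschitz function whose independent copies seldom meet. Lemma 1 suggests that the difficulty lies near the largest slopes. We shall let the permitted range of slopes widen with the depth, and make the variance of a change of slope proportional to the room that remains.

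Fix an integer $L\ge100$. A *node* of depth $j$ is a dyadic subinterval of $(0,2^L]$ of length $h=2^{L-j}$, where $0\le j\le L$. Define

$$Z_j(v)=100+L+j-2Lv^2,\qquad\tau_j(v)=\frac{\sqrt{Z_j(v)}}{100L}.$$

A slope $v$ is *admissible* at depth $j$ if $Z_j(v)\ge100$. Then $|v|\le1$ and $Z_j(v)\le3L$.

Give the root an admissible slope. If a node of depth $j<L$ has slope $v$, give its left and right children the slopes $v+\tau_j(v)\xi$ and $v-\tau_j(v)\xi$. Here $\xi$ is uniform on $[-1,1]$, independently for each node. Integrating the slopes at depth $L$ defines a random function $X$. Its chord slope over any node is the slope of that node.

Along any fixed branch, the slopes form the Markov chain $v_{j+1}=v_j+\tau_j(v_j)\xi_j$. Writing $Z_j=Z_j(v_j)$, we have

$$Z_{j+1}-Z_j=1-0.04\,v_j\sqrt{Z_j}\,\xi_j-\frac{2Z_j\xi_j^2}{10^4L}.\tag{11}$$

So admissibility is preserved, $X$ is 1-Lipschitz, and $\tau$ changes by less than one per cent at each step.

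For two independent copies with slopes $v,v'$ at a node, put

$$w=v-v',\qquad\bar\tau=\tau_j(v)+\tau_j(v'),\qquad A=|w|+20\bar\tau,\qquad\kappa=\bar\tau^{1/2}A^{-3/2}.$$

Always $\bar\tau\ge1/(5L)$. From parent to child, $A$ changes by a factor in $[0.94,1.06]$.

**LEMMA 3.** *From any admissible slopes at any depth $j$, the two chains satisfy $E\sum_{i=j}^{L-1}\kappa_i\le CL\log L$.*

PROOF. By (11) and $\log(1+x)\ge x-x^2$ for small $x$, the conditional mean increment of $\log Z_i$ is at least $1/(2Z_i)$. Hence

$$E\sum_i1/Z_i\le C\log L.\tag{12}$$

Divide the evolution into stages. If a stage begins with $Z+Z'=\zeta$, end it when $Z+Z'$ leaves $[\zeta/2,2\zeta]$, when $\lceil\zeta/8\rceil$ steps have passed, or when depth $L$ is reached.

By (11), the total drift of $Z+Z'$ in a stage lies in $[0,0.26\zeta]$, and the sum of the terms linear in $\xi,\xi'$ has variance at most $10^{-3}\zeta^2$. By Kolmogorov's inequality, with conditional probability at least $1/2$ a stage has full length or is the last one. A stage of full length contributes at least $1/16$ to $\sum1/Z_i$. So (12) bounds the expected number of stages by $C\log L$.

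Within a stage, put $s=\sqrt\zeta/L$, so that $\bar\tau\asymp s$. Let $\Phi$ be an even convex function with $\Phi''(w)=s^{1/2}(|w|+s)^{-3/2}$. Then $|\Phi'|\le2$ and $\Phi''(w_i)\asymp\kappa_i$.

The martingale $w_i$ has steps bounded by $s$, with conditional variance of order $s^2$. By Taylor's formula, $\Phi(w_i)$ has conditional mean increment at least $cs^2\kappa_i$. Conditionally on the start of the stage, it follows that

$$E\sum_{\text{stage}}\kappa_i\le Cs^{-2}E|w_{\rm end}-w_{\rm start}|\le C\sqrt\zeta/s=CL.$$

Summing over the stages proves the lemma. ∎

**LEMMA 4.** *There are absolute constants $c,C$ with the following property. Let $X,X'$ be independent functions constructed as above, with any initial heights and admissible root slopes. Let $\mathcal N$ count the integers $t\in(0,2^L]$ with $|X(t)-X'(t)|\le2$. If $0<\theta L\log L\le c$, then*

$$Ee^{\theta\mathcal N}\le1+C\theta L\log L.$$

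PROOF. Call such an integer a collision. Consider a node of length $h$, with given slopes $v,v'$ and with height difference $x$ at its left end. Let

$$G=G(x)=E\exp\{\theta\cdot(\text{number of collisions in the node})\}-1.$$

With $G_l,G_r$ denoting the values at the two children,

$$G=E(G_l+G_r+G_lG_r).\tag{13}$$

Put $u=16\theta$. We prove, by induction from the leaves, that for all admissible slopes

$$\int_{\mathbb R}G(x)\,dx\le uh,\qquad G\le1.\tag{14}$$

The constants below do not depend on the stage of the induction.

Summing the midpoint displacements shows that $X-X'$ stays within $2\bar\tau h$ of its chord. So, if $\bar\tau h\ge1/5$, a collision at distance $t$ from the left end requires

$$|x+wt|\le12\bar\tau h.\tag{15}$$

Call a node *small* if $\bar\tau h\le1$, and *large* otherwise. Leaves are small. Children and grandchildren of a large node have $\bar\tau h\ge1/5$.

In a small node, $h\le5L$ and there are at most $\min\{h,10/|w|\}\le C/A$ collisions. Their number has integral $4h$ with respect to $x$. Using $e^y-1\le2y$ for $0\le y\le1$, we get

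$$\int G\,dx\le8\theta h,\qquad G\le C\theta/A\le C\theta L\qquad\text{for small nodes}.\tag{16}$$

This gives (14) for small nodes. Now assume (14) at all depths greater than $j$.

*Step 1: a local integral bound.* Take a node of depth greater than $j$ with $\bar\tau h\ge1/5$, and an interval $\Omega$ of length at most $10\bar\tau h$. We claim that

$$\int_\Omega G\,dx\le Cuh\bar\tau/A.\tag{17}$$

If $|w|\le C\bar\tau$, this follows from (14). Otherwise, (15) confines the collisions for all $x\in\Omega$ to one fixed interval of length $C\bar\tau h/|w|$. Since $\bar\tau h/|w|\ge1/10$, this interval is covered by at most two descendant nodes of length $h'\le C\bar\tau h/|w|$.

Their values $G',G''$ satisfy $G\le2E(G'+G'')$ on $\Omega$. Changing $x$ only translates their height differences. By (14), the integral is at most $4uh'$.

*Step 2: an inner quarter.* Take a large node of depth at least $j$, and let $Q$ be its second or third quarter. We claim that, given the data of the node,

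$$EG_Q\le Cu/A.\tag{18}$$

One end of $Q$ is the midpoint of the node. The height difference there has density at most $C/(\bar\tau h)$, supported on an interval of length $\bar\tau h$.

Given the first displacements of both functions, the next displacements give the two slopes of $Q$ a joint density at most $C/(\tau_i(v)\tau_i(v'))$, where $i$ is the depth of the node. These slopes lie in a fixed rectangle of area $C\tau_i(v)\tau_i(v')$. For all their possible values, $A$ and $\bar\tau$ at $Q$ are comparable with those at the node. Integrating first over the height difference by (17), and then over the slopes, gives (18).

*Step 3: pointwise bounds.* From a large node of depth at least $j$, follow the leftmost branch $n_0,n_1,\dots$. Use the subscript $k$ for quantities at $n_k$, and let $n_{k^*}$ be the first small node.

The left half of $n_0$ is the union of $n_{k^*+1}$ and the second quarters $Q_k$ of $n_k$ for $k<k^*$. By (13) and (14), the value at $n_{k+1}$ is at most the conditional mean of $G_{n_{k+2}}+2G_{Q_k}$. Iterate this, and use (15), (16) and (18). We obtain

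$$EG_l\le Cu\,E\Big[\sum_{k<k^*}\frac{I(\mathcal E_k)}{A_k}+\frac{I(|x|\le A_{k^*+1}h_{k^*+1})}{A_{k^*+1}}\Big].\tag{19}$$

Here $\mathcal E_k$ is the event that $|x+w_kt|\le12\bar\tau_kh_k$ for some $t\in[h_k/4,h_k/2]$. The rightmost branch gives the corresponding bound for $EG_r$, with $x+wh$ in place of $x$. Also $G\le2E(G_l+G_r)$.

If $\mathcal E_k$ holds and $|w_k|\ge100\bar\tau_k$, then $A_kh_k/10\le|x|\le A_kh_k$. This can happen for at most four $k$, since $A_{k+1}h_{k+1}\le0.53A_kh_k$. Each such term, and the last term in (19), is at most $CL$. If $|w_k|<100\bar\tau_k$, then $1/A_k\le C\kappa_k$. Lemma 3 now gives

$$G\le CuL\log L.\tag{20}$$

For small $c$, this proves the second part of (14) at depth $j$.

Every nonzero term of index $k$ in (19) has $|x|\le A_kh_k\le0.53^kAh$, and $1/A_k\le1.07^k/A$. Since $1.07<0.53^{-1/4}$, summing the geometric series gives a second bound:

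$$G\le\frac{Cu}A\left\{\Big(\frac{Ah}{|x|}\Big)^{1/4}+\Big(\frac{Ah}{|x+wh|}\Big)^{1/4}\right\}.\tag{21}$$

By (15) and (16), this also holds for small nodes with $\bar\tau h\ge1/5$.

*Step 4: the integral.* Take a large node of depth at least $j$, and fix the slopes of its children. Let $x_*$ be the height difference at the midpoint.

If $G_lG_r\ne0$, then (15) for the children shows that $|x_*-wt|$ and $|x_*+wt'|$ are at most $C\bar\tau h$ for some $t,t'\ge0$. Hence $|x_*|\le C\bar\tau h$. Apply (21) to both children, and use the Cauchy–Schwarz inequality on this interval:

$$\int G_lG_r\,dx\le C\frac{u^2}{A^2}(Ah)^{1/2}(\bar\tau h)^{1/2}=Cu^2h\kappa.$$

The slopes of the two children have the same marginal law. So (13) shows that $\Gamma=h^{-1}\int G\,dx$ satisfies

$$\Gamma\le E\,\Gamma_{\rm child}+Cu^2\kappa.$$

Iterate until the first small node. By (16) and Lemma 3,

$$\Gamma\le8\theta+Cu^2L\log L\le u$$

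when $c$ is small. This completes the induction. The lemma is (20) at the root. ∎

We return to the regression problem, with $g=0$ and $p/4\le k\le3p/4$. Let $m$ be the largest integer with $\lfloor3m/2\rfloor\le p$, and divide $[0,1]$ into equal intervals $J_0,\dots,J_m$. Suppose $2^L\le p/10$, and put $i_0=\lfloor2k/3\rfloor$.

We define two random functions $X_+$ and $X_-$, both zero outside $[i_0-2^L,i_0+2^L]$. On the two halves of this range, $X_\pm$ consists of independent copies of the construction above, with root slopes $\pm1/2$ and $\mp1/2$. Set

$$\pi(i)=\big\lfloor\{3i+X_\pm(i)\}/2\big\rfloor.$$

The increments of $\pi$ are $1$ or $2$. Give $J_i$ the level $d_{\pi(i)}$. Place each skipped level on a very short segment, free of design points, just before the next boundary.

For large $p$ the intervals have length about $3/(2p)$, and each boundary carries at most two jumps. So these configurations belong to $\mathcal S$. Since $X_\pm(i_0)=\pm2^{L-1}$, the possible values of $s_k$ under the two priors are separated by at least $c2^L/p$.

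Consider the intervals $J_i$ with $|i-i_0|<2^L$, and the levels with indices strictly between $\pi(i_0-2^L)$ and $\pi(i_0+2^L)$. All other data and levels are independent of these and have the same law under both priors, so we discard them.

Let $Y_i$ be the vector of observations in $J_i$. The $Y_i$ are independent, and their law does not depend on $\pi$. Let $P_0$ make $(Y_i)$ independent of the levels, keeping both marginal laws. The likelihood ratio for a given $\pi$ is

$$\mathcal L_\pi=\prod_i\ell_i(a_{\pi(i)},Y_i),$$

where $\ell_i$ integrates to one in either argument. Each $J_i$ contains at most $3n/p$ design points. By convexity of the $\chi^2$ divergence in its second argument,

$$E_0\ell_i^2\le E\exp\{3\rho(a_1-a_2)^2\}\le e^\theta,\qquad\theta=C\rho.$$

For two paths $\pi,\pi'$, join each $i$ to the levels $\pi(i)$ and $\pi'(i)$. An $i$ with $\pi(i)=\pi'(i)$ gives an isolated double edge.

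The rest of this graph has no cycle. Indeed, the smallest level in a cycle would be $\pi(i)=\pi'(i')$, with both $\pi'(i)$ and $\pi(i')$ larger. Monotonicity would then give $i>i'$ and $i'>i$. Integrating out leaves one at a time, we find

$$E_0\mathcal L_\pi\mathcal L_{\pi'}\le\exp\big(\theta\,\#\{i:\pi(i)=\pi'(i)\}\big).$$

Equality $\pi(i)=\pi'(i)$ implies a collision. By Lemma 4, the two mixtures $P_\pm$ satisfy

$$\chi^2(P_\pm,P_0)\le(1+C\rho L\log L)^2-1\le1/4$$

when $\rho L\log L\le c$. The total variation distance between $P_+$ and $P_-$ is then at most $1/2$.

Take the largest $L$ with $\rho L\log L\le c$ and $2^L\le p/10$. For small $\rho$ and large $p$, we have $L\ge100$ and $2^L\ge c\min\{p,e^{c\psi(\rho)}\}$. The reduction from estimation to testing gives:

**THEOREM 2.** *Assume (i), (ii), $n\ge2p$ and $g=0$. There is $c>0$ such that, if $\rho\le c$, $p\ge1/c$ and $p/4\le k\le3p/4$, every estimate $\hat s_k$ based on the observations and the levels satisfies*

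$$\sup_{s\in\mathcal S}P\Big(|\hat s_k-s_k|\ge c\min\{1,e^{c\psi(\rho)}/p\}\Big)\ge\frac14.$$

REMARK 3. The proof uses pairs of nearly coincident jumps, which (ii) permits. If every spacing is required to be at least $c/p$, Theorem 1 still applies, but Theorem 2 is not asserted.

REMARK 4. In these configurations, the law of the observations alone does not depend on $\pi$. If the levels are withheld, as in type (IV), no estimate of $s_k$ is uniformly consistent over $\mathcal S$ as $p\to\infty$, whatever the value of $\rho$.

## 4. Some Consequences

Theorems 1 and 2 give (2). They also locate the threshold for consistency. The function $\psi$ decreases on $(0,1/e)$, and for fixed $x>0$,

$$\psi\Big(\frac x{\log p\,\log\log p}\Big)\sim\frac{\log p}x.$$

Taking $t=2\log p$ in Theorem 1 and summing over $k$, we obtain:

**COROLLARY.** *Assume (i), (ii), $n\ge2p$ and $\rho\le1/2$, and let $p\to\infty$.*

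*(1) Fix $0<\alpha<1$, and suppose $\rho\log p\log\log p\ge C/\alpha$. For large $p$, every $s\in\mathcal S$ and every $g$ satisfying (8),*

$$P\Big(\max_k|\hat s_k-s_k|>2p^{\alpha-1}\log p\Big)\le1/p.$$

*(2) If $\rho\log p\log\log p\le c$, no estimate of $s_{\lfloor p/2\rfloor}$ is uniformly consistent over $\mathcal S$, even when $g=0$.*

In case (1) we have $K\le p^\alpha$. With $\sigma$ fixed and $p\ge n^{1/3+\alpha}$, condition (8) then holds eventually for every fixed Lipschitz $g$. Lipschitz continuity is the smoothness assumed in Theorem 1 of [1].

Finally, consider the lattice problem of [7]. The vertices are the pairs $(i,j)$ with $0\le i<m$, $|j|\le i$ and $j\equiv i\pmod2$. They carry independent normal variables $Y_{ij}$ of variance one. Under the null hypothesis, all means are zero. Under the alternative, the mean is $\mu_m$ along an unknown path from the origin with steps $(1,\pm1)$, and zero elsewhere. Let $R_m$ be the infimum, over tests, of the type I error plus the largest type II error over paths.

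**THEOREM 3.** *Let $0<\mu_m\le1$. There is an absolute constant $C$ such that:*

*(1) if $\mu_m^2\log m\log\log m\ge C$ for all large $m$, then $R_m\to0$;*

*(2) if $\mu_m^2\log m\log\log m\to0$, then $R_m\to1$.*

PROOF. In the coordinate $k=(3i+j)/2$, a path is a function $\pi$ with $\pi(0)=0$ and increments $1$ or $2$.

For (1), fill the vertices outside the lattice with independent noise. Let $L$ be the largest power of two with $2^L<m$. Apply the test of Lemma 2 with $q=2$ and $w=\gamma=0$, making two replacements. Use the sign of the observation at $(i,k)$ in place of $z_ib_k$, and use $\tilde F=F-E_0F$.

These signs are independent, and their atoms are bounded below. Their mean is at least $c\mu_m$ on the path and zero elsewhere. Hence (6), the bound $E_0T^2\le1$ and the lower bounds for $ET$ hold as before.

Distinct boxes are now independent. Take the linked boxes to be those met by the path. For them, $\tilde F\ge V-H^2-1$, while all other boxes have their null law. The proof of Lemma 2 needs only that the increments of $\pi$ lie in $[1,q]$, so its estimates for cells and routes apply. Both error probabilities tend to zero, uniformly over paths.

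For (2), let $L=\lceil\log_2m\rceil$, and take $X$ with initial height and root slope zero. Use the prior $\pi(i)=\lfloor\{3i+X(i)\}/2\rfloor$. The second moment of the mixture likelihood ratio is

$$E\exp\big(\mu_m^2\,\#\{i<m:\pi(i)=\pi'(i)\}\big)\le e^{\mu_m^2}(1+C\mu_m^2L\log L)\longrightarrow1$$

by Lemma 4. The total variation distance between the mixture and the null law therefore tends to zero. ∎

REMARK 5. The constants in the two exponents of (2) do not match. We have not determined whether the thresholds in this section have sharp constants.

## References

[1] Qiu, P., Asano, C. and Li, X.: *Estimation of jump regression function*, Bull. Inform. Cybernet. **24**, (1991), 197–212.

[2] Wang, D., Yu, Y. and Rinaldo, A.: *Univariate mean change point detection: penalization, CUSUM and optimality*, Electron. J. Statist. **14**, (2020), 1917–1961.

[3] Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P.: *Optimal change-point detection and localization*, Ann. Statist. **51**, (2023), 1586–1610.

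[4] McBain, B., Viterbo, E. and Saunderson, J.: *Finite-state semi-Markov channels for nanopore sequencing*, arXiv:2205.04187, (2022).

[5] Kim, S. W. P. and Lamacraft, A.: *The planted directed polymer: inferring a random walk from noisy images*, arXiv:2404.07263, (2024).

[6] Gerbino, F., Giachetti, G., Le Doussal, P. and De Luca, A.: *Bayesian monitoring of a diffusive particle in one dimension*, arXiv:2609.28655, (2026).

[7] Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O.: *Searching for a trail of evidence in a maze*, Ann. Statist. **36**, (2008), 1726–1757.

[8] Bates, S., Johnson, W. B., Lindenstrauss, J., Preiss, D. and Schechtman, G.: *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9**, (1999), 1092–1127.

[9] Hoffman, C.: *Unpredictable nearest neighbor processes*, Ann. Probab. **26**, (1998), 1781–1787.

[10] Hopkins, S. B. and Steurer, D.: *Efficient Bayesian estimation from few samples: community detection and related problems*, Proc. 58th IEEE Symposium on Foundations of Computer Science, (2017), 379–390.

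[11] Benjamini, I., Pemantle, R. and Peres, Y.: *Unpredictable paths and percolation*, Ann. Probab. **26**, (1998), 1198–1211.

[12] Häggström, O. and Mossel, E.: *Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions*, Ann. Probab. **26**, (1998), 1212–1231.

[13] O'Donnell, R.: *Analysis of Boolean Functions*, Cambridge University Press, (2014).
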